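# OPTIMAL VISIT SCHEDULES FOR VARIABLE SELECTION IN HIGH-DIMENSIONAL VARYING-COEFFICIENT MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** How weak can a time-varying effect be and still be found among very many covariates? We answer this question for longitudinal studies in which the investigator chooses the visit times. With $n$ subjects, $m$ visits per subject, $p$ covariates and at most $q$ important ones, the smallest squared $L_2$ norm that permits exact selection is, under a sparsity condition, of order $(\log p/n)(1+m_*/m)$. The number $m_*$ is explicit, is $O(\log^2 n)$, and does not depend on the smoothness of the coefficient functions. Thus $m_*$ visits make nonparametric selection as easy as selection in a linear model. Schedules that are fixed, or drawn independently for each subject, need polynomially many visits to do this when $p$ is polynomial in $n$. The threshold is attained in polynomial time by a randomized schedule drawn before the study begins, under unknown covariate correlation and arbitrary within-subject dependence. The matching lower bound covers all sequential schedules. We also find, up to logarithmic factors, the sparsity at which smoothness begins to matter again.

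**Key words and phrases:** Experimental design, high-dimensional data, longitudinal data, minimax lower bound, selection consistency, sequential sampling.

## 1. Introduction

Suppose that $n$ independent subjects follow the varying coefficient model

$$y_i(t)=\sum_{k=1}^p x_{ik}(t)\beta_k(t)+\epsilon_i(t),\qquad t\in[0,1],\quad i=1,\dots,n. \tag{1.1}$$

A visit of subject $i$ at time $t$ reveals $y_i(t)$ and $x_i(t)=(x_{i1}(t),\dots,x_{ip}(t))'$. Each subject makes at most $m$ visits, and $N=nm$. The number of covariates may be far larger than $n$, but the set $S=\{k:\beta_k\not\equiv0\}$ has at most $q$ elements. We ask how large $\min_{k\in S}\|\beta_k\|_2$ must be for $S$ to be recovered, and how the visits should be arranged for this purpose.

Wei, Huang, and Li (2011) studied selection in (1.1) for $p\gg n$ using the group Lasso and the adaptive group Lasso. Later work includes nonconvex penalization (Xue and Qu (2012)), screening (Cheng et al. (2014)), minimax estimation (Klopp and Pensky (2015)), and functional random effects (Law and Ritov (2021)). These papers take the visit times as given. For functions of smoothness $\alpha$, their guarantees are tied to the nonparametric estimation error, which is at best $N^{-\alpha/(2\alpha+1)}$.

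The natural limit for selection is lower. A function can be distinguished from zero at the testing rate $N^{-2\alpha/(4\alpha+1)}$ (Ingster (1993); Guerre and Lavergne (2002)). With a power of $\log p$, this rate is the sharp selection boundary in additive white noise models (Ingster and Stepanova (2014); Butucea and Stepanova (2017)). For bounded $m$ and polynomial $p$, it is still polynomially larger than the boundary $(\log p/n)^{1/2}$ of the linear model (Wainwright (2009)).

The choice of observation times has been studied mostly for estimation. Cai and Yuan (2011) compared common and independent visit times. Sequential sampling does not improve estimation rates over Hölder classes (Castro, Willett, and Nowak (2005)), although it helps for spatially inhomogeneous functions (Bull (2013)). Randomized designs have minimax advantages under misspecification (Waite and Woods (2022)).

In this paper we show that the testing rate is a limitation of the usual schedules and not of the model. Under a sparsity condition, the smallest norm $\theta$ that can be selected with any schedule satisfies

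$$\theta^2\asymp\frac{\log p}{n}\Big(1+\frac{m_*}{m}\Big),\qquad m_*\asymp\frac{\log n}{\log\big\{1+\log p/(\log n\,\log 2q)\big\}}. \tag{1.2}$$

The optimal schedule draws a list of random dates that the subjects share, and sends cohorts of harmonically decreasing size to them. Choosing later visits in the light of earlier data improves the threshold by at most a constant factor. We know of no earlier selection result for (1.1) below the testing rate, and of no lower bound for it that covers sequential schedules.

Harmonic allocation is borrowed from the precision sampling method of Andoni, Krauthgamer, and Onak (2011), who estimate a sum from approximations of its terms. Our Lemma A.1 is a variant of their lemma. At each date we use the contrast-matrix form of $\ell_1$ recovery (Juditsky and Nemirovski (2011)), followed by debiasing (Zhang and Zhang (2014); Javanmard and Montanari (2014)). The new contributions are the threshold (1.2), its attainment with correlated covariates and dependent visits, and the sequential lower bound.

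Section 2 describes the schedule and the selection procedure. Section 3 establishes (1.2) and compares it with conventional schedules. Section 4 treats larger values of $q$, and Section 5 concludes. All proofs are in the Appendix.

## 2. The Harmonic Schedule and the Selection Procedure

Throughout, $n^\kappa\le p\le e^n$ for a fixed $\kappa\in(0,1]$, and $1\le q\le\min(n,p)$. For an error probability $\delta\in[1/n,1/4]$, put

$$K=\Big\lceil\frac{\log p}{\log n}\Big\rceil,\quad K_0=\Big\lceil\log\frac{2q}{\delta}\Big\rceil,\quad D=\log\Big(1+\frac K{K_0}\Big),\quad m_*=\frac{\log n}{D}, \tag{2.1}$$

and

$$\psi=\frac{\log p}{n}\Big(1+\frac{m_*}{m}\Big).$$

For large $n$ we have $1\le m_*\le(K_0+1)\log n$. Below, $C_1,C_2,\dots$ are tuning constants, and $\sigma$ and $c_*$ are the constants in the conditions of Section 3. Let

$$\bar m=\min(m,\lceil m_*\rceil),\quad W=\frac{n\bar m}{2\log n},\quad n_{\min}=C_1q^2K\log p,\quad R=\big(\lfloor W/n_{\min}\rfloor-K_0\big)_+ .$$

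Draw dates $\tau_1,\dots,\tau_R$ independently and uniformly from $[0,1]$. Independently assign each of the first $\bar m$ visits of each subject to the date $\tau_r$ with probability

$$\pi_r=\frac1{2(K_0+r)\log n},\qquad r=1,\dots,R. \tag{2.2}$$

Since $W\le n^2$, these probabilities sum to at most one. Unassigned visits are not used. We call this the *harmonic schedule*. Each visit time is marginally uniform, but the times of different subjects are dependent.

Let $I_r$ be the set of subjects seen at $\tau_r$, and let $n_r=|I_r|$. Let $X_r$ and $Y_r$ be their $n_r\times p$ covariate matrix and their response vector at that date. Put $\mu_r=C_2(\log p/n_r)^{1/2}$. The procedure has four steps, and the first three are carried out at each date.

1. Using $X_r$ alone, find an $n_r\times p$ matrix $V_r$ with entries in $[-1/c_*,1/c_*]$ such that every entry of $V_r'X_r/n_r-I$ is at most $\mu_r$ in absolute value.
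2. Let $\hat b_r$ minimize $\|b\|_1$ subject to $\|V_r'(Y_r-X_rb)/n_r\|_\infty\le\sigma\mu_r$.
3. Set $(Z_{1r},\dots,Z_{pr})'=\sqrt{n_r}\,\{\hat b_r+V_r'(Y_r-X_r\hat b_r)/n_r\}$.
4. Let $T_k$ be the sum of the $\min(K,R)$ largest of $Z_{k1}^2,\dots,Z_{kR}^2$. Select
$$\hat S=\{k:T_k>C_3\sigma^2\log p\}. \tag{2.3}$$

If a cohort is empty or a program is infeasible, set $\hat S=\emptyset$. Steps 1 and 2 are linear programs, so the procedure runs in polynomial time. It uses no basis expansion and no bandwidth.

## 3. Theoretical Results

The pairs $(x_i,\epsilon_i)$ are independent copies of a process $(x,\epsilon)$ whose finite-dimensional distributions depend measurably on time. Fix $0<c_*\le1/2$, $M\ge2$ and $\sigma,\alpha,L>0$. We use the following conditions.

(C1) $E|v'x(t)|\ge c_*$ for all $t$ and all unit vectors $v\in\mathbb R^p$.

(C2) $E\exp\{(v'x(t))^2/M^2\}\le2$ for all $t$ and all unit vectors $v$.

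(C3) $E[\exp\{s\epsilon(t)\}\mid x]\le\exp(\sigma^2s^2/2)$ for all $t$ and all real $s$.

(C4) Each $\beta_k$ satisfies $\|\beta_k\|_\infty\le L$ and $|\beta_k^{(l)}(s)-\beta_k^{(l)}(t)|\le L|s-t|^{\alpha-l}$, where $l=\lceil\alpha\rceil-1$.

Conditions (C1) and (C2) hold, with suitable constants, for sub-Gaussian covariates whose second moment matrix $\Sigma(t)$ has eigenvalues bounded away from zero and infinity. This matrix is unknown and need not be continuous in $t$. No irrepresentable condition is imposed. Conditions (C1)–(C3) do not restrict dependence over time, so they allow time-invariant covariates, random effects and measurement errors. Condition (C4) is the usual Hölder condition.

The letters $c$ and $C$, and the constants implied by $\asymp$, depend only on $(\kappa,c_*,M,\sigma,\alpha,L)$. All statements are for $n$ larger than a constant of the same kind.

### 3.1. Selection under the harmonic schedule

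**Theorem 1.** *Assume* (C1)–(C3), *and let the $\beta_k$ be measurable with $|S|\le q$. Put $B=\sigma/(q\log p)$. There are constants $C_1,C_2,C_3$ and $C$, depending only on $(\kappa,c_*,M)$, such that with probability at least $1-\delta$,*

$$\Big\{k:\int_0^1\min\{\beta_k^2(t),B^2\}\,dt\ge C\sigma^2\psi\Big\}\subseteq\hat S\subseteq S .$$

Theorem 1 requires no smoothness. The truncation at $B$ only discounts very tall and narrow spikes, which the dates could miss. The proof uses (C2) only for coordinate vectors $v$, so it also covers the uniformly bounded covariates of Wei, Huang, and Li (2011) whenever (C1) holds.

Those authors reported that separate Lasso fits at each time point found almost nothing in their yeast data. Theorem 1 shows that date-by-date fits can be very effective when they are debiased, pooled, and computed on suitable cohorts.

### 3.2. Optimality among all schedules

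A *sequential schedule* repeatedly chooses a subject with fewer than $m$ visits and a time in $[0,1]$. The choice may depend on all earlier records and on external randomization. We do not require chronological order, which only strengthens the lower bounds.

Let $\mathcal B(\theta)$ consist of all $\beta$ that satisfy (C4), $|S|\le q$, and $\|\beta_k\|_2\ge\theta$ for every $k\in S$. Call $\theta$ attainable if some sequential schedule and some selector have $P(\hat S\ne S)\le1/4$ for every $\beta\in\mathcal B(\theta)$ and every law satisfying (C1)–(C3). Let $\theta_{\rm seq}$ be the infimum of the attainable values. In statements about thresholds, we take $\delta=1/4$ in (2.1).

**Theorem 2.** *For all $p$, $q$ and $m$ as in Section 2, $\theta_{\rm seq}^2\ge c\psi$.*

The reason that sequential sampling gains so little is specific to high dimensions. To follow up a promising date, the investigator must know which covariate makes it promising. By chance, some unimportant covariate looks promising at every date. In the proof, the problem is reduced to one in which the number of possible schedules has logarithm much smaller than $p$. No schedule can then be tailored to the noise of more than a negligible fraction of the covariates.

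Combining Theorems 1 and 2 gives the main result.

**Corollary 1.** *If $(q\log p)^{2+1/\alpha}\psi\le1$, then*

$$\theta_{\rm seq}^2\asymp\frac{\log p}{n}\Big(1+\frac{m_*}{m}\Big).$$

*This order is attained by the harmonic schedule with the selector* (2.3), *without knowledge of $\alpha$ or $L$.*

Three consequences hold in the range of Corollary 1.

- Order $m_*$ visits per subject are necessary and sufficient to reach the linear-model threshold $\log p/n$. Further visits do not improve its order.
- If $p$ is polynomial in $n$, then $m_*\asymp\log n\log2q$. With one visit per subject, $\theta_{\rm seq}^2\asymp\log^2n\,\log(2q)/n$, and each logarithmic factor is necessary.
- If $\log p$ is at least a fixed power of $n$, then $m_*\asymp1$ and one visit suffices.

Taking $\delta=1/n$ in Theorem 1 gives selection consistency at the linear-model signal strength with $O(\log^2n)$ visits. Other visits can be kept for estimation. Any refit on $\hat S$ then equals the corresponding oracle fit with probability at least $1-1/n$.

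### 3.3. Fixed and independent schedules

Define $\theta_{\rm ind}$ in the same way as $\theta_{\rm seq}$, but require the visit times to be independent of the processes $(x_i,\epsilon_i)$ and independent across subjects. This class contains every deterministic schedule. It also contains independent random times, and the randomly skipped and perturbed grids simulated by Wei, Huang, and Li (2011).

**Theorem 3.** *For all $p$, $q$ and $m$ as in Section 2,*

$$\theta_{\rm ind}^2\ge c\min\Big\{\Big(\frac{\log p}{N^2}\Big)^{2\alpha/(4\alpha+1)},\ \frac{(n\log p)^{1/2}}N\Big\}.$$

Consequently, such schedules cannot reach the order $\log p/n$ unless

$$m\ge c\min\big\{n^{1/(4\alpha)}(\log p)^{-(2\alpha+1)/(4\alpha)},\ (n/\log p)^{1/2}\big\}.$$

For example, take Lipschitz coefficient functions and polynomial $p$, and ignore logarithmic factors. With bounded $m$, every method on such a schedule needs $\theta$ of order at least $n^{-2/5}$, while the harmonic schedule needs $n^{-1/2}$. Closing this gap with a fixed or independent schedule takes at least order $n^{1/4}$ visits per subject.

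## 4. Selection with Many Important Variables

For polynomial $p$, Corollary 1 allows $q$ up to about $n^{\alpha/(2\alpha+1)}$. This limit comes from debiasing. We now replace debiasing by stagewise forward selection, of the kind studied by Donoho et al. (2012), with a fresh harmonic schedule at each stage. Suppose $m\le\log n$, and put

$$J=\lceil C_4\log n\rceil,\qquad q'=\lceil C_5q\log n\rceil,\qquad n'_{\min}=\lceil C_6q'\log p\rceil,$$

$$n'=\Big\lfloor\frac n{2J}\Big\rfloor,\qquad W'=\frac{n'm}{2\log n},\qquad R'=\lfloor W'/n'_{\min}\rfloor .$$

Form $2J$ disjoint batches of $n'$ subjects. For each batch, draw independent uniform dates $\tau_1,\dots,\tau_{R'}$. Fill cohorts of sizes $n_r=\lfloor W'/r\rfloor$ by cycling through the batch. Since $n_r\le n'$ and $\sum_rn_r\le n'm$, nobody makes more than $m$ visits. The whole schedule can be drawn in advance.

Start with $A=\emptyset$. For each of the first $J$ batches in turn, compute

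$$(U_{1r},\dots,U_{pr})'=X_r'(I-\Pi_r)Y_r/\sqrt{n_r},$$

where $\Pi_r$ is the projection onto the columns of $X_r$ indexed by $A$. Add to $A$ the $q'$ remaining variables with the largest values of $\max_r|U_{kr}|$, or all of them if fewer remain.

In the last $J$ batches, regress $Y_r$ on the columns in $A$ at every date. Select $k\in A$ if its coefficient exceeds $C_7\sigma(\log p/n_r)^{1/2}$ in absolute value at some date. Denote the selected set by $\tilde S$, with $\tilde S=\emptyset$ if $R'=0$.

**Theorem 4.** (i) *Assume* (C1)–(C3) *and $m\le\log n$. For suitable $C_4,\dots,C_7$, we have $P(\tilde S=S)\ge1-1/n$ for every $\beta\in\mathcal B(\theta)$, provided*

$$\theta^2\ge C\Big\{\frac{\log p\,\log^2n}{N}+\Big(\frac{q\log p\,\log^3n}{N}\Big)^{2\alpha+1}\Big\}. \tag{4.1}$$

(ii) *For every $m$, $\theta_{\rm seq}^2\ge c(q/N)^{2\alpha+1}/\log N$.*

**Corollary 2.** *Let $p\le n^{1/\kappa}$ and $m\le\log n$. If $q\le n^{2\alpha/(2\alpha+1)}/\log^4n$, then*

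$$\theta_{\rm seq}^2\asymp\frac{\log^2n\,\log2q}{N}.$$

*For every $q\le\min(n,p)$, $\theta_{\rm seq}^2$ equals $N^{-1}+(q/N)^{2\alpha+1}$ up to powers of $\log n$. Both rates are attained in polynomial time by schedules drawn in advance.*

Up to logarithmic factors, selection in this setting is therefore a parametric problem exactly when $q\le n^{2\alpha/(2\alpha+1)}$. Beyond that level, there are too few visits to separate $q$ effects in every window where a weak effect could hide.

## 5. Concluding Remarks

We have determined the signal strength needed for exact selection in (1.1) when the visits can be planned. Shared random dates remove the polynomial cost of not knowing the shape of the coefficient functions. The remaining cost is the factor $1+m_*/m$, and sequential planning cannot remove it.

The results concern orders of magnitude. We have not optimized the constants or run simulations, and for very smooth functions the gain may appear only in large samples. The procedures use an upper bound on $q$ and the constants in (C1)–(C3). They do not apply when the visit times are outside the investigator's control. The exact order of $\theta_{\rm seq}$ outside the ranges of Corollaries 1 and 2 remains open.

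## Appendix: Proofs

**Lemma A.1.** *Let $f\ge0$ be measurable on $[0,1]$ with mean $\bar f\in(0,\infty)$. Let $\tau_1,\dots,\tau_R$ be independent and uniform.*

(i) *If $\sup f\le(K_0+R)\bar f/\{10(K_0+K)\}$, then with probability at least $1-e^{-K_0}$, the $K$ largest values of $f(\tau_r)/(K_0+r)$ sum to at least $\bar fD/20$.*

(ii) *If $\sup f\le R\bar f/2$, then $P\{\max_rf(\tau_r)/r\ge\bar f/2\}\ge1/2$.*

**Proof of Lemma A.1.** For (i), fix $1\le j\le K$ and put $u=\bar f/\{10(K_0+j)\}$. The number of $r$ with $f(\tau_r)\ge u(K_0+r)$ is a sum of independent indicators. Since $f/u\le K_0+R$, its mean is

$$E(\lfloor f(\tau_1)/u\rfloor-K_0)_+\ge\bar f/u-1-K_0\ge8(K_0+j).$$

By Chernoff's bound, this number is below $j$ with probability at most $e^{-(K_0+j)}$. These probabilities sum to at most $e^{-K_0}$. Outside these events, the $K$ largest values sum to at least

$$\frac{\bar f}{10}\sum_{j=1}^K\frac1{K_0+j}\ge\frac{\bar f}{10}\log\Big(1+\frac K{K_0+1}\Big)\ge\frac{\bar fD}{20}.$$

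For (ii), the expected number of $r$ with $f(\tau_r)\ge r\bar f/2$ is $E\lfloor2f(\tau_1)/\bar f\rfloor\ge1$. By independence, there is no such $r$ with probability at most $e^{-1}$. ∎

**Lemma A.2.** *If $f$ satisfies* (C4), *then $\|f\|_\infty\le C\|f\|_2^{2\alpha/(2\alpha+1)}$.*

**Proof of Lemma A.2.** Let $a=|f(t_0)|=\|f\|_\infty$. Take an interval of length $h=c'a^{1/\alpha}$ containing $t_0$. By equivalence of norms on polynomials of degree $l$, the Taylor polynomial of $f$ at $t_0$ has $L_2$ norm at least $c_\alpha a\sqrt h$ on this interval. The remainder has norm at most $Lh^{\alpha+1/2}$, which is at most half as large when $c'$ is small. Hence $\|f\|_2^2\ge ca^{2+1/\alpha}$. ∎

**Proof of Theorem 1.** We choose $C_2$, $C_1$, $C_3$ and $C$ in that order. We repeatedly use $R\le n^2$ and $\log p\le K\log n\le(1+1/\kappa)\log p$. Let $\|z\|_{(K)}$ be the Euclidean norm of the $K$ largest entries of $z$ in absolute value.

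*Step 1: cohorts.* Put $\nu_r=n\bar m\pi_r=W/(K_0+r)\ge n_{\min}$. Since $\bar m\le2m_*$, we have $\bar m\pi_r\le1$ and $WD\le n$. Thus $n_r$ is binomial with mean at least $\nu_r/2$. For $r\ne s$, $|I_r\cap I_s|$ is binomial with mean at most $\nu_r\nu_s/n$. By Chernoff's bounds, with probability at least $1-n^{-2}$,

$$n_r\ge\nu_r/4,\qquad |I_r\cap I_s|\le2\nu_r\nu_s/n+8\log n$$

for all $r$ and all $s\neq r$. Any $K$ of the $\nu_r$ sum to at most $WD$. Hence, for large $C_1$, every unit vector $v\in\mathbb R^R$ with at most $K$ nonzero entries satisfies

$$\sum_{i=1}^n\Big(\sum_{r:\,i\in I_r}\frac{|v_r|}{\sqrt{n_r}}\Big)^2\le1+\frac8n\Big(\sum_r|v_r|\sqrt{\nu_r}\Big)^2+\frac{32K\log n}{n_{\min}}\le10. \tag{A.1}$$

In Steps 2–4 we condition on such a schedule.

*Step 2: feasibility.* The set $\{E[w(x(t))x(t)]:|w|\le1/c_*\}$ is convex, and it is compact by weak-$*$ compactness. Its support function is $v\mapsto E|v'x(t)|/c_*$, which is at least $\|v\|_2$ by (C1). The set therefore contains every coordinate vector $e_k$. Choose $|w_{kr}|\le1/c_*$ with $E[w_{kr}(x(\tau_r))x(\tau_r)]=e_k$.

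The products $w_{kr}(x(\tau_r))x_j(\tau_r)$ are sub-Gaussian by (C2). For large $C_2$, Hoeffding's inequality and a union bound show that the matrices with entries $w_{kr}(x_i(\tau_r))$ are feasible at all dates, with probability at least $1-n^{-2}$.

*Step 3: noise.* Let $\xi_{kr}=n_r^{-1/2}\sum_{i\in I_r}(V_r)_{ik}\epsilon_i(\tau_r)$, and condition also on the covariates. By Hölder's inequality and (C3), any sum $\sum_ra_r\epsilon_i(\tau_r)$ is sub-Gaussian with parameter $\sigma\sum_r|a_r|$, whatever the dependence. Independence of subjects and (A.1) then show that $\sum_rv_r\xi_{kr}$ has variance proxy at most $10\sigma^2/c_*^2$. Using a $1/2$-net on each support of size $K$ gives

$$P\Big\{\max_k\|(\xi_{kr})_r\|_{(K)}>z\Big\}\le p(5n^2)^K\exp\Big(-\frac{c_*^2z^2}{80\sigma^2}\Big).$$

Thus, with probability at least $1-n^{-2}$, this maximum is at most $C'\sigma\sqrt{\log p}$, where $C'$ depends only on $\kappa$ and $c_*$. Take $C_2\ge C'$. Then $\beta(\tau_r)$ is feasible for the $\ell_1$ program at every date.

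*Step 4: bias.* Write $h=\hat b_r-\beta(\tau_r)$ and $\Delta=V_r'X_r/n_r-I$. Minimality gives $\|h\|_1\le2q\|h\|_\infty$. Feasibility gives $\|(I+\Delta)h\|_\infty\le2\sigma\mu_r$. Therefore

$$\|h\|_\infty\le2\sigma\mu_r+2q\mu_r\|h\|_\infty .$$

For large $C_1$ we have $q\mu_r\le1/4$, and so $\|h\|_1\le8q\sigma\mu_r$. Now

$$Z_{kr}=\sqrt{n_r}\beta_k(\tau_r)+\xi_{kr}-\sqrt{n_r}(\Delta h)_k,$$

and, again for large $C_1$,

$$n_r(\Delta h)_k^2\le\frac{64C_2^4\sigma^2q^2\log^2p}{n_r}\le\frac{\sigma^2\log p}K .$$

With $C_3=(C'+1)^2$, it follows that for all $k$,

$$\Big|\sqrt{T_k}-\|(\sqrt{n_r}\beta_k(\tau_r))_r\|_{(K)}\Big|\le\sigma\sqrt{C_3\log p}. \tag{A.2}$$

In particular, $\hat S\subseteq S$.

*Step 5: signal.* Let $f=\min(\beta_k^2,B^2)$ and suppose $\bar f\ge C\sigma^2\psi$. Since $\log p/(WD)\le2\psi$,

$$\frac W{n_{\min}}\cdot\frac{\bar f}{B^2}\ge\frac{C\log^2p}{2C_1KD}\ge20(K_0+K)$$

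for large $C$. The last inequality uses $D(K_0+K)\le2K\log n$. As $\bar f\le B^2$, the display also gives $K_0+R\ge W/(2n_{\min})$. So Lemma A.1(i) applies. Outside an event of probability $e^{-K_0}$, on the event of Step 1,

$$\|(\sqrt{n_r}\beta_k(\tau_r))_r\|_{(K)}^2\ge\frac{W\bar fD}{80}\ge\frac{C\sigma^2\log p}{160}.$$

If $C>640C_3$, then (A.2) gives $k\in\hat S$. The total failure probability is at most $qe^{-K_0}+3n^{-2}\le\delta$. ∎

For the lower bounds, we rescale so that $\sigma=1$. The *white law* is the law under which all $x_{ik}(t)$ and $\epsilon_i(t)$ are independent standard normal variables, also across distinct times. It satisfies (C1)–(C3). A repeated visit of the same subject at the same time gives no new information and is ignored.

Fix a nonzero smooth function $0\le\phi\le1$ with support inside $(0,1)$. Divide $[0,1]$ into $d$ equal cells and put $\phi_j(t)=\phi(dt-j+1)$. A sum $\sum_ju_j\phi_j$ satisfies (C4), even with $L/4$ in place of $L$, if $\max_j|u_j|\le cd^{-\alpha}$.

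**Proof of Theorem 2.** First take standard normal covariates and errors that are constant in time. Let $\beta\equiv\theta e_k$ with $k$ uniform. Each subject supplies only one distinct record, and the Kullback–Leibler divergence from $\beta=0$ is at most $n\theta^2/2$. Fano's inequality gives $\theta_{\rm seq}^2\ge c\log p/n$.

Put $\gamma=\min\{\kappa/20,1/(20+14\alpha)\}$ and $H=n^\gamma$. If $\log p>H^{1/2}$, then $m_*\le C$. In that case, and also when $m>m_*$, the first bound is enough. We may therefore assume $\log p\le H^{1/2}$ and $m\le m_*\le H^{1/2}$. It remains to prove $\theta_{\rm seq}^2\ge cm_*\log p/N$, and we use the white law.

*Step 1: the prior.* For a small constant $c_0$, let

$$\Psi=c_0m_*\log p\le H,\quad d=\lceil H^7\rceil,\quad b=\lceil N/d\rceil,\quad \vartheta^2=\frac\Psi{4db}\in\Big[\frac\Psi{8N},\frac Hn\Big].$$

Let $\mathcal A$ be the set of integer powers of two in $[H^{-4},H^{-3}]$, so $|\mathcal A|\ge\gamma\log n$. To generate a random function, draw $a$ uniformly from $\mathcal A$, draw independent Bernoulli$(a)$ variables $\omega_1,\dots,\omega_d$, and set

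$$f=\vartheta a^{-1/2}\sum_j\omega_j\phi_j .$$

Its squared amplitude is at most $H^5/n=o(d^{-2\alpha})$, so it satisfies (C4). By Chernoff's bound, $\|f\|_2^2\ge\theta^2:=\vartheta^2\|\phi\|_2^2/2$ except with probability $e^{-H^3/8}$.

Take $G=\min(q,\lfloor H\rfloor)$ disjoint blocks of $p_1=\lfloor p/G\rfloor$ variables. In block $g$, choose one variable $k_g$ uniformly and give it an independent copy of $f$. All other coefficients are zero. Then $\beta\in\mathcal B(\theta)$ with probability $1-o(1)$. It suffices to show that every procedure recovers $(k_1,\dots,k_G)$ with probability at most $1/2+o(1)$.

*Step 2: reduction to few decisions.* Compare a record at time $t$ with one generated by $y\sim N(0,1)$ and $x\mid y\sim N(\beta(t)y,I)$. The log density ratio of the first law to the second is

$$\{y^2\|\beta(t)\|_2^2-(x'\beta(t))^2\}/2 .$$

Its mean under the first law is $\|\beta(t)\|_2^4/2$. Since $\|\beta(t)\|_2^2\le H^6/n$, the chain rule bounds the divergence of the whole sequential experiment by $H^{13}/n=o(1)$. We may therefore use the second law.

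In cell $j$, write $\beta(t)=\phi_j(t)u_j$ with $u_j\in\mathbb R^p$. A *full record* is a pair with $y\sim N(0,1)$ and $x^\circ\mid y\sim N(u_jy,I)$. It yields a record at any time $t$ in the cell through $x=\phi_j(t)x^\circ+\{1-\phi_j^2(t)\}^{1/2}z'$, where $z'$ is an independent standard normal vector.

A *query* to cell $j$ returns $z\sim N(\sqrt{2b}\,u_j,I_p)$. One query can simulate $b$ full records. Draw $y\sim N(0,I_b)$ and, if $\|y\|_2^2\le2b$, take the $k$th covariate column to be

$$yz_k/\sqrt{2b}+\{I_b-yy'/(2b)\}^{1/2}z_k',$$

with independent standard normal vectors $z'_k$. Given $y$, these columns are independent with laws $N(u_{jk}y,I_b)$, as required.

Make a new query whenever the schedule visits a cell that has no stored record left. At most $N/b+d\le2d$ queries are needed, and the simulation fails with probability at most $2de^{-b/8}=o(1)$. Hence it suffices to treat procedures that make exactly $2d$ sequential queries.

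*Step 3: one variable and a fixed query sequence.* Fix a deterministic sequence of $2d$ cells. Let $P_0$ be the law of one coordinate of the answers when its function is zero. Let $P_1$ be its law when the function is drawn from the prior. Let $\Lambda(\ell)$ be the likelihood ratio after $\ell$ queries. Put $\Gamma=p^{1/10}$ and $\eta=0.7/G$. We claim that

$$P_1\{\max_\ell\Lambda(\ell)\ge\Gamma\}\le1-\eta. \tag{A.3}$$

Let $w_j$ be the fraction of queries made to cell $j$. If $\omega_j=1$, the squared means in that cell sum to $s_j=\Psi w_j/a$. Put $u=\log H$ and $v=u\max(1,K/K_0)$, and define

$$\lambda(a)=a\,\#\{j:s_j>v\},\qquad e(a)=a\sum_js_j1\{u<s_j\le v\}.$$

Summing first over the dyadic values of $a$ and then over $j$ gives

$$\sum_{a\in\mathcal A}\lambda(a)\le\frac{2\Psi}v\le\frac{3c_0K_0\log n}\gamma,$$

$$\sum_{a\in\mathcal A}e(a)\le\Psi\lceil\log_2(v/u)\rceil\le3c_0\log n\log p .$$

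Here we used $D\max(1,K/K_0)\ge(\log2)K/K_0$ and $\lceil\log_2(v/u)\rceil\le3D$. Put $\varepsilon=60c_0/\gamma^2$. By Markov's inequality, at least nine tenths of the values $a\in\mathcal A$ satisfy both $\lambda(a)\le\varepsilon K_0$ and $e(a)\le\varepsilon\log p$.

For such an $a$, consider the two events

$$\omega_j=0\text{ whenever }s_j>v,\qquad\qquad\sum_{j:\,u<s_j\le v}\omega_js_j\le\frac{\log p}{20}. \tag{A.4}$$

They are independent. The first has probability $(1-a)^{\lambda(a)/a}\ge e^{-2\varepsilon K_0}$, and the second has probability at least $1-20\varepsilon$.

Condition on $a$ and on values of $\{\omega_j:s_j>u\}$ that satisfy (A.4). Let $Q$ be the resulting law of the answers. The cells are independent under $Q$, so

$$E_0\Big(\frac{dQ}{dP_0}\Big)^2=\prod_{s_j>u}e^{\omega_js_j}\prod_{s_j\le u}\{1+a^2(e^{s_j}-1)\}\le p^{1/20}e^{aH\Psi}\le2p^{1/20}.$$

The maximal inequality gives $P_0(\max_\ell\Lambda(\ell)\ge\Gamma)\le1/\Gamma$. By Cauchy–Schwarz, this event has $Q$-probability at most $(2p^{-1/20})^{1/2}=o(1)$. Therefore

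$$P_1\{\max_\ell\Lambda(\ell)<\Gamma\}\ge0.9(1-20\varepsilon)(1-o(1))e^{-2\varepsilon K_0}.$$

Finally, $K_0\le4+\log q$, and $q^{2\varepsilon}\le G$ when $2\varepsilon<\gamma$. This proves (A.3) for small $c_0$.

*Step 4: all query sequences at once.* Return to a sequential procedure. Let $\Lambda_k(\ell)$ be the likelihood ratio of Step 3, evaluated at coordinate $k$ and at the cells actually queried. Let $\rho_k$ be the first time it reaches $\Gamma$, with $\rho_k=\infty$ if it never does. Put

$$F_g(\ell)=\frac1{p_1}\sum_{k\in\text{block }g}\Lambda_k(\rho_k)1\{\rho_k\le\ell\},\qquad\zeta=H^{-2}.$$

We show that the event

$$\mathcal E=\{F_g(2d)\le1-\eta+\zeta\text{ for all }g\}$$

has probability $1-o(1)$ under the prior.

Condition on $\beta$. The answers in the unimportant coordinates form independent $N(0,I_{2d})$ vectors, whichever cells are queried. For a fixed sequence of cells, a change of measure and (A.3) show that each corresponding term $\Lambda_k(\rho_k)1\{\rho_k\le2d\}$ has mean at most $1-\eta$.

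Truncate these terms at $2\Gamma$. Apply Hoeffding's inequality, with a union bound over blocks and over all $d^{2d}$ sequences. The truncated contribution of the unimportant coordinates to some $F_g(2d)$ exceeds $1-\eta+\zeta/2$ with probability at most

$$Gd^{2d}\exp\Big(-\frac{p_1\zeta^2}{8\Gamma^2}\Big)\le\exp(CH^7\log H-H^{11}/16)=o(1),$$

where we used $p\ge H^{20}$.

With probability $1-o(1)$, all answers are at most $3\sqrt{\log p}$ in absolute value. Under the prior, the mean of one answer is at most $\{\Psi/(2da)\}^{1/2}\le1/H$. One query then multiplies any $\Lambda_k$ by at most $\exp(3\sqrt{\log p}/H)\le2$. So the truncation has no effect, and the important coordinate contributes at most $2\Gamma/p_1\le\zeta/2$. This proves $P(\mathcal E)=1-o(1)$.

*Step 5: the probability of exact selection.* Let $E_0$ now denote expectation in the sequential experiment with $\beta=0$. Given $(k_1,\dots,k_G)$, the likelihood ratio of the data is $\prod_g\Lambda_{k_g}(2d)$, because the rule for choosing queries cancels. Hence

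$$P(\text{exact selection},\ \mathcal E)\le E_0\Big[1_{\mathcal E}\prod_g\max_{k\in\text{block }g}\frac{\Lambda_k(2d)}{p_1}\Big]. \tag{A.5}$$

Define

$$\mathcal M_g(\ell)=1-\eta+2\zeta+\frac1{p_1}\sum_{k\in\text{block }g}\{\Lambda_k(\ell)-\Lambda_k(\ell\wedge\rho_k)\}.$$

A variable with $\rho_k=\infty$ has $\Lambda_k(2d)/p_1\le\Gamma/p_1\le\zeta$. For the other variables in block $g$, the values $\Lambda_k(2d)/p_1$ sum to

$$\mathcal M_g(2d)-(1-\eta+2\zeta)+F_g(2d).$$

On $\mathcal E$, the $g$th factor in (A.5) is therefore at most $\mathcal M_g(2d)$.

Each $\mathcal M_g$ is a martingale under $\beta=0$, with finite moments of all orders. Given the past and the next cell, the increments for different blocks are independent. Thus $\prod_g\mathcal M_g$ is also a martingale.

Stop it at the first time some $F_g$ exceeds $1-\eta+\zeta$, or at time $2d$ if that comes first. Since

$$\mathcal M_g(\ell)\ge1-\eta+2\zeta-F_g(\ell-1),$$

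every factor is nonnegative at the stopping time. On $\mathcal E$, the stopping time is $2d$. By optional stopping, (A.5) is at most

$$(1-\eta+2\zeta)^G\le\exp(-0.7+2/H)<1/2 .$$

This proves the theorem. ∎

**Proof of Corollary 1.** By Lemma A.2, every $k\in S$ satisfies

$$\int\min(\beta_k^2,B^2)\ge\|\beta_k\|_2^2\min\Big(1,\frac{B^2}{\|\beta_k\|_\infty^2}\Big)\ge\min\big(\theta^2,cB^2\theta^{2/(2\alpha+1)}\big).$$

Theorem 1 therefore gives exact selection when $\theta^2\ge C\{\psi+(q^2\psi\log^2p)^{2\alpha+1}\}$. The hypothesis makes the second term at most $\psi$. Theorem 2 gives the lower bound. ∎

**Proof of Theorem 3.** Use the white law, and let $\theta^2$ equal the asserted bound. Take $d=\lfloor c'\theta^{-1/\alpha}\rfloor$. We choose $c'$ small first and then $c$, so that $d\ge2$.

Let $N_j$ be the number of visits in cell $j$. The set $\mathcal J=\{j:EN_j\le2N/d\}$ has at least $d/2$ elements. Independence across subjects gives $\operatorname{var}N_j\le mEN_j$, so

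$$\sum_{j\in\mathcal J}EN_j^2\le2N^2/d+N^2/n .$$

Choose $k$ uniformly and let the only nonzero coefficient be $\beta_k=a\sum_{j\in\mathcal J}\pm\phi_j$. The signs are independent and symmetric, and $a=\sqrt2\,\theta/\|\phi\|_2$. Then $\beta\in\mathcal B(\theta)$.

Condition on $k$, the visit times and the covariates. The second moment of the likelihood ratio against $\beta=0$ is $\prod_{j\in\mathcal J}\cosh v_j$, where $v_j$ is the sum of $a^2\phi_j^2(t)x_{ik}^2(t)$ over the visits. The Kullback–Leibler divergence is therefore at most

$$\sum_{j\in\mathcal J}E\log\cosh v_j\le\frac32a^4\sum_{j\in\mathcal J}EN_j^2\le C\theta^4N^2(\theta^{1/\alpha}+n^{-1})\le\frac{\log p}4$$

when $c$ is small. Fano's inequality completes the proof. ∎

**Proof of Theorem 4(i).** We may assume $\theta\le L$. Otherwise $S=\emptyset$, and only the last paragraph of the proof is needed. By Lemma A.2, $\|\beta_k\|_\infty^2\le\|\beta_k\|_2^2/h$ for $k\in S$, where $h=c\theta^{2/(2\alpha+1)}$. Since $W'\asymp N/\log^2n$, condition (4.1) makes both $R'h$ and $W'\theta^2/\log p$ as large as we wish.

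Consider one of the first $J$ batches, and condition on all earlier batches. Let

$$S_0=S\setminus A,\qquad w_k=\|\beta_k\|_2^2,\qquad\Phi=\sum_{k\in S_0}w_k .$$

We show that the batch reduces $\Phi$ by a constant fraction in expectation.

Let $\Omega(t)$ be the Schur complement of $\Sigma_{AA}(t)$ in the submatrix of $\Sigma(t)$ indexed by $A\cup S_0$. By (C1) and (C2), its eigenvalues lie in $[c_*^2,M^2]$. Put $g(t)=\Omega(t)\beta_{S_0}(t)$. Then

$$\sum_{k\in S_0}\langle g_k,\beta_k\rangle\ge c_*^2\Phi,\qquad\sum_{k\in S_0}\|g_k\|_2^2\le M^4\Phi .$$

Let $c_1=c_*^4/(8M^4)$. By Cauchy–Schwarz, the indices with $\langle g_k,\beta_k\rangle\ge c_*^2w_k/2$ have total weight at least $2c_1\Phi$. Remove those with $\|g_k\|_2^2>M^4w_k/c_1$. The remaining set $S_1$ has weight at least $c_1\Phi$.

For $k\in S_1$, put $F=C'(w_k/h)^{1/2}$ with $C'$ large. Then

$$\int|g_k\beta_k|1\{|g_k|>F\}\le\|\beta_k\|_\infty\|g_k\|_2^2/F\le c_*^2w_k/4 .$$

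Hence $f=g_k^21\{|g_k|\le F\}$ has mean at least $c_*^4w_k/16$, and $\sup f\le C\bar f/h$. Lemma A.1(ii) now shows that, with probability at least $1/2$,

$$\max_rn_rg_k^2(\tau_r)\ge cW'w_k. \tag{A.6}$$

Say that $k\in S_1$ is *hit* when (A.6) holds.

Fix a small $\varepsilon>0$. Given the dates, apply Bernstein's inequality on a net, as in the proof of Theorem 4.6.1 of Vershynin (2018), and take a union bound. For large $C_6$, the following hold at all dates with probability at least $1-n^{-3}$.

(a) On every index set consisting of $A\cup S$ and at most $q'$ other variables, $X_r'X_r/n_r-\Sigma(\tau_r)$ has operator norm at most $\varepsilon(n'_{\min}/n_r)^{1/2}\le\varepsilon$.

(b) The contribution of the errors to every $U_{kr}$ is at most $C\sqrt{\log p}$ in absolute value.

Statement (b) uses (C3) and the independence of the batch from $A$.

Schur complementation is homogeneous and preserves the positive semidefinite order. Thus (a) implies that, for $k\in S_0$, the noiseless part of $U_{kr}$ is $\sqrt{n_r}g_k(\tau_r)+e_{kr}$, where

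$$\sum_{k\in S_0}e_{kr}^2\le C\varepsilon^2n'_{\min}\|\beta_{S_0}(\tau_r)\|_2^2 .$$

It also implies that the squared noiseless parts of any $q'$ of the $U_{kr}$ at date $r$ sum to at most $Cn_r\|\beta_{S_0}(\tau_r)\|_2^2$.

Suppose $k$ is hit but not added. Then $\max_rU_{kr}^2$ is at most the average of the same quantity over the $q'$ added variables. With (A.6), this gives

$$W'w_k\le C\Big\{\log p+\sum_re_{kr}^2+\frac1{q'}\sum_rn_r\|\beta_{S_0}(\tau_r)\|_2^2\Big\}.$$

There are at most $|S_0|\le\min(q,\Phi/\theta^2)$ such indices. Also $E\|\beta_{S_0}(\tau_r)\|_2^2=\Phi$, $R'n'_{\min}\le W'$ and $\sum_rn_r\le2W'\log n$. The expected total weight of the variables that are hit but not added is therefore at most

$$C\Phi\Big\{\frac{\log p}{W'\theta^2}+\varepsilon^2+\frac{q\log n}{q'}+n^{-3}\Big\}\le\frac{c_1\Phi}4,$$

for small $\varepsilon$ and large $C_5$. The expected weight of the variables that are hit is at least $c_1\Phi/2$. So the batch multiplies the expected value of $\Phi$ by at most $1-c_1/4$.

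Initially $\Phi\le nL^2$, and $\theta^2\ge1/n$. Since $c_1$ depends only on $c_*$ and $M$, we can choose $C_4$, before $C_6$, so that $E\Phi\le\theta^2/n^2$ after $J$ batches. A nonzero $\Phi$ is at least $\theta^2$. Hence $S\subseteq A$ with probability at least $1-n^{-2}$.

On this event, the regressions in the last $J$ batches are correctly specified. By (a) and (C3), all their coefficient errors are at most $C_7\sigma(\log p/n_r)^{1/2}$, with probability at least $1-n^{-2}$. No unimportant variable is then selected. For $k\in S$, apply Lemma A.1(ii) to $\beta_k^2$. Independently in each batch, with probability at least $1/2$,

$$\max_rn_r\beta_k^2(\tau_r)\ge W'\theta^2/4>4C_7^2\sigma^2\log p .$$

This fails in every batch, for some $k\in S$, with probability at most $q2^{-J}\le n^{-2}$. ∎

**Proof of Theorem 4(ii).** For $q<200$, the claim follows from Theorem 2. Otherwise, use the white law and put

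$$\ell=\lfloor q/100\rfloor,\qquad d=\lceil100N/\ell\rceil,\qquad a=cd^{-\alpha}/\sqrt{\log N}.$$

For $k<q$, let $\beta_k=L/2+a\sum_j\omega_{kj}\phi_j$ with independent standard normal $\omega_{kj}$. With probability $1-o(1)$, all these functions satisfy (C4) and are at least $L/4$.

We compare $\beta_q=0$ with $\beta_q=a\phi_{j_0}$, where $j_0$ is a uniform cell. All later coefficients are zero. Under both hypotheses, $\beta\in\mathcal B(\theta)$ with probability $1-o(1)$, where

$$\theta^2=a^2\|\phi\|_2^2/d\asymp(q/N)^{2\alpha+1}/\log N .$$

Set $\omega_{qj}=0$ under the first hypothesis and $\omega_{qj}=1\{j=j_0\}$ under the second. For each cell, generate in advance the pairs $(x,\epsilon)$ that its successive visits will use. A record in cell $j$ is determined by its time and by the triple $(x,\epsilon,\sum_{k\le q}x_k\omega_{kj})$.

Given $j_0$, only the triples of cell $j_0$ have different laws under the two hypotheses. Consider the first $\ell$ of them. Let $X$ be their $\ell\times(q-1)$ matrix of the first $q-1$ covariates, and let $z$ be their $q$th covariate column. Conditionally, the third components have law $N(0,XX')$ or $N(z,XX')$. The divergence is

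$$\tfrac12E\,z'(XX')^{-1}z=\frac{\ell}{2(q-\ell-2)}\le0.01,$$

so the total variation distance is at most $0.08$.

Under the first hypothesis, cell $j_0$ receives more than $\ell$ visits with probability at most $N/(d\ell)\le0.01$. By coupling, the two sequential experiments are within $0.09$ in total variation. Their supports differ, so no selector has error at most $1/4$ throughout $\mathcal B(\theta)$. ∎

**Proof of Corollary 2.** Here $K\asymp1$ and $m_*\asymp\log n\log2q$, so $\psi\asymp\log^2n\,\log(2q)/N$. If $q\le n^{\alpha/(4\alpha+2)}$, Corollary 1 applies. For larger $q$ in the stated range, $\log2q\asymp\log n$ and the second term in (4.1) is $O(1/N)$. Theorems 2 and 4(i) then match. The statement for all $q$ follows from Theorems 2 and 4. ∎

## References

Andoni, A., Krauthgamer, R. and Onak, K. (2011). Streaming algorithms via precision sampling. *Proc. 52nd IEEE Symposium on Foundations of Computer Science*. arXiv:1011.1263.

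Bull, A. D. (2013). Spatially-adaptive sensing in nonparametric regression. *Ann. Statist.* **41**, 41-62.

Butucea, C. and Stepanova, N. (2017). Adaptive variable selection in nonparametric sparse additive models. *Electron. J. Statist.* **11**, 2321-2357.

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Ann. Statist.* **39**, 2330-2355.

Castro, R., Willett, R. and Nowak, R. (2005). Faster rates in regression via active learning. *Advances in Neural Information Processing Systems* **18**.

Cheng, M.-Y., Honda, T., Li, J. and Peng, H. (2014). Nonparametric independence screening and structure identification for ultra-high dimensional longitudinal data. *Ann. Statist.* **42**, 1819-1849.

Donoho, D. L., Tsaig, Y., Drori, I. and Starck, J.-L. (2012). Sparse solution of underdetermined systems of linear equations by stagewise orthogonal matching pursuit. *IEEE Trans. Inform. Theory* **58**, 1094-1121.

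Guerre, E. and Lavergne, P. (2002). Optimal minimax rates for nonparametric specification testing in regression models. *Econometric Theory* **18**, 1139-1171.

Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. *Math. Methods Statist.* **2**.

Ingster, Yu. I. and Stepanova, N. (2014). Adaptive variable selection in nonparametric sparse regression. *J. Math. Sci.* **199**, 184-201.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* **15**, 2869-2909.

Juditsky, A. and Nemirovski, A. (2011). Accuracy guarantees for $\ell_1$-recovery. *IEEE Trans. Inform. Theory* **57**, 7818-7839.

Klopp, O. and Pensky, M. (2015). Sparse high-dimensional varying coefficient model: nonasymptotic minimax study. *Ann. Statist.* **43**, 1273-1299.

Law, M. and Ritov, Y. (2021). High-dimensional varying coefficient models with functional random effects. arXiv:2110.06426.

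Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Inform. Theory* **55**, 5728-5741.

Waite, T. W. and Woods, D. C. (2022). Minimax efficient random experimental design strategies with application to model-robust design for prediction. *J. Amer. Statist. Assoc.* **117**, 1452-1465.

Wei, F., Huang, J. and Li, H. (2011). Variable selection and estimation in high-dimensional varying-coefficient models. *Statist. Sinica* **21**, 1515-1540.

Xue, L. and Qu, A. (2012). Variable selection in high-dimensional varying-coefficient models with global optimality. *J. Mach. Learn. Res.* **13**, 1973-1998.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. Roy. Statist. Soc. Ser. B* **76**, 217-242.
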